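# Tight bounds for skew-bisubmodular function minimization over signed ring families

Claude

*Autonomous unpublished manuscript*

**Abstract** Fujishige and Tanigawa (Math Program 171:87–114, 2018) extended combinatorial algorithms for bisubmodular function minimization to skew-bisubmodular functions, and noted that aggregation, a basic tool in the bisubmodular case, has no obvious skew counterpart. We determine what is lost. Let $\beta$ be the largest skew ratio. A nonnegative skew-bisubmodular function given by an evaluation oracle can be minimized over a signed ring family within factor $\beta$ in strongly polynomial time. For each fixed $\beta>1$, every smaller constant factor needs exponentially many evaluations, even if the family only aggregates elements in pairs. More generally, for every digraph $H$ of implications and every skew $\alpha$ we give an explicit factor $\kappa(H,\alpha)$ that is attainable, while every smaller constant factor needs exponentially many evaluations on disjoint copies of $H$. In contrast, sums of nonnegative skew-bisubmodular functions given by tables admit factor 128 for all skews.

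**Keywords** Skew-bisubmodular functions · Signed ring families · Query complexity · Approximation algorithms

**Mathematics Subject Classification** 90C27 · 68Q17 · 68W25

## 1 Introduction

Bisubmodular functions go back to Bouchet [3] and Chandrasekaran and Kabadi [5]. They can be minimized by the ellipsoid method [19] and by combinatorial algorithms [8,18]. Huber et al. [16] found the wider class of skew-bisubmodular functions while classifying valued constraint satisfaction problems on three values, and Huber and Krokhin [15] proved its oracle tractability. Fujishige et al. [10] allowed the skew to vary from element to element, and Fujishige and Tanigawa [9] gave combinatorial algorithms in that generality.

Let $V$ be a set of $n$ elements and let $E=V^+\cup V^-$ consist of their signed copies. Write $\bar a$ for the copy opposite to $a\in E$. A subset of $E$ is *consistent*, or a *signed set*, if it contains no pair $\{a,\bar a\}$. The family of signed sets is denoted by $3^V$. Given a *skew* $\alpha\colon E\to\mathbb R_{>0}$, put
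$$\rho(a)=\frac{\alpha(\bar a)}{\alpha(a)},\qquad \beta=\max_{a\in E}\rho(a).$$
For $t\in[0,1)$ let $X\sqcup_tY$ consist of those $a\in X\cup Y$ for which $\bar a\notin X\cup Y$ or $\rho(a)\le t$. A function $f\colon3^V\to\mathbb R$ is *$\alpha$-bisubmodular* if
$$f(X)+f(Y)\ge f(X\cap Y)+\int_0^1f(X\sqcup_tY)\,dt\qquad(X,Y\in3^V).\tag{1}$$
This is the definition of [9,10], except that we do not require $f(\emptyset)=0$. The *uniform* skew $\alpha(v^+)=1$, $\alpha(v^-)=1/\beta$ gives the functions of [16], and $\beta=1$ gives bisubmodular functions.

For a digraph $H=(E,C)$, let $\mathcal R(H)$ be the family of signed sets that no arc leaves. We call its members *feasible*. If $H$ is *skew-symmetric*, that is, $(a,b)\in C$ implies $(\bar b,\bar a)\in C$, then $\mathcal R(H)$ is a *signed ring family*: it is closed under $\cap$ and $\sqcup_0$. McCormick and Fujishige [18] minimize bisubmodular functions over such families exactly. A special case is *aggregation*, in which blocks of elements are forced to behave as single elements. Fujishige and Tanigawa [9] observed that in the skew case there is no obvious way to aggregate, and that $\mathcal R(H)$ need not be closed under $\sqcup_t$. Their algorithms avoid aggregation and treat the unconstrained problem.

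In this paper we determine how far minimization can be extended from $3^V$ to $\mathcal R(H)$. For nonnegative $f$, a feasible set is a *$\gamma$-approximate solution* if its value is at most $\gamma$ times the minimum over $\mathcal R(H)$. In Sect. 2.2 we associate an interval of skew ratios with each arc. With $M$ the union of these intervals, we put
$$\kappa(H,\alpha)=\max_{r\ge0}\frac{1+r}{1+\operatorname{length}([0,r]\setminus M)}.$$
We show that every constant factor below $\kappa(H,\alpha)$ needs exponentially many evaluations on disjoint copies of $H$, even for randomized algorithms (Theorem 1). For rational data, the factor $\kappa(H,\alpha)$ itself is attained in strongly polynomial time (Theorem 2). For a fixed rational uniform skew, the optimal factors are therefore as follows.

| Constraints | Optimal factor |
|---|---|
| $\mathcal R(H)$ closed under all $\sqcup_t$ | $1$ |
| Signed ring families, or just aggregation in pairs | $\beta$ |
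| Arbitrary digraphs $H$ | $1+\beta$ |

Thus the parameter $\beta$, which enters [9] through the running time, is also an exact approximation threshold. The proofs have to deal with two difficulties.

1. The threshold is not determined arc by arc. The objective can couple arcs in different components of $H$, so that small differences of skew accumulate. The lower bound uses a chain of arcs, joined by two-variable penalties whose costs are the gaps in $M$.
2. The convex extension of [10,15] does not respect the constraints: it may decompose an average of feasible sets into infeasible ones. We work instead with one convex minorant in $\mathbb R^E$ for each orthant. These minorants treat agreement and disagreement with the orthant separately.

Two further results complete the picture. Exact minimization after aggregation takes $2^k$ evaluations up to a polynomial factor, where $k$ is the number of blocks on which $\rho$ is not constant (Theorem 3). For sums of nonnegative terms given by tables, factor 128 is attainable whatever the skew (Theorem 4). Hence the growth of the threshold with $\beta$ has no counterpart in valued constraint satisfaction with nonnegative costs.

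The closest earlier approximation results that we know concern ordinary submodular functions, where 2 is the optimal factor for vertex cover [11,17]. Hochbaum [13] treats other two-variable constraints. Yu and Küçükyavuz [23] give an exact cutting plane method for constrained bisubmodular minimization. The dichotomy in [16] suggests that our exact problem should be hard, but gives neither query bounds nor approximation factors. Hiding a random set behind a truncation, as our lower bound does, is a technique of [11,17,20]. Our algorithm follows the round-or-cut scheme of Carr et al. [4]. It uses the ellipsoid method, and we leave open whether a combinatorial algorithm attains the same factor.

Section 2 collects the basic inequalities and defines $\kappa$. Section 3 proves the lower bound, and Sect. 4 gives the algorithm. Sections 5 and 6 treat aggregation and explicit sums.

## 2 Definitions and preliminaries

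We write $[x]_+=\max\{x,0\}$, $X+a=X\cup\{a\}$, and $\Delta_af(X)=f(X+a)-f(X)$. The $0/1$ characteristic vector of $X$ is $\mathbf 1_X$. For $a\in E$ define
$$\lambda_a(X)=\mathbf 1_X(a)-\rho(a)\mathbf 1_X(\bar a).$$
Note that $\lambda_{\bar a}=-\lambda_a/\rho(a)$. Each $\lambda_a$ satisfies (1) with equality. Indeed, we may assume $\rho(a)\le1$, and in the only nontrivial case, $\{a,\bar a\}\subseteq X\cup Y$, both sides equal $1-\rho(a)$.

### 2.1 Orthant inequalities

An *orthant* is a signed set of size $n$. Consider two conditions on $f$.

- **(B1)** $f$ is submodular on the subsets of each orthant.
- **(B2)** $\rho(a)\Delta_af(X)+\Delta_{\bar a}f(X)\ge0$ whenever $a,\bar a\notin X$.

Condition (B2) for $a$ is equivalent to (B2) for $\bar a$.

Suppose that (B1) holds and let $Z$ be an orthant. Let $\mathrm B_Z\subseteq\mathbb R^Z$ be the base polytope of the submodular function $f-f(\emptyset)$ on $2^Z$, and put
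$$\hat f_Z(x)=\max\{\langle g,x\rangle\mid g\in\mathrm B_Z\}\qquad(x\in\mathbb R^Z).$$
We use the following standard facts [7]. The function $\hat f_Z$ is positively homogeneous and subadditive. The greedy algorithm finds a maximizing $g$ with $n+1$ evaluations. For every chain in $2^Z$, some $g\in\mathrm B_Z$ satisfies $g(S)=f(S)-f(\emptyset)$ for all $S$ in the chain. Finally,
$$\hat f_Z(\mathbf 1_S)=f(S)-f(\emptyset),\qquad\hat f_Z(-\mathbf 1_S)=f(Z\setminus S)-f(Z),\tag{2}$$
$$\hat f_Z(x)=\int_0^L\bigl(f(\{a\in Z\mid x(a)>t\})-f(\emptyset)\bigr)\,dt\qquad(x\in[0,L]^Z).\tag{3}$$

**Lemma 1** *Suppose that $f$ satisfies* (B1) *and* (B2)*. For an orthant $Z$ and a signed set $X$, let $D_s=\{a\in Z\mid\bar a\in X,\ \rho(a)>s\}$. Then*
$$f(X)\ge f(X\cap Z)+\int_0^\beta\bigl(f(Z\setminus D_s)-f(Z)\bigr)\,ds.\tag{4}$$

*Proof* Write $D_0=\{b_1,\dots,b_k\}$ with $\rho(b_1)\le\dots\le\rho(b_k)$. Put
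$$Z_i=Z\setminus\{b_{i+1},\dots,b_k\},\qquad X_i=X\setminus\{\bar b_1,\dots,\bar b_i\}.$$
The set $U_i=Z_{i-1}\cup X_i$ is consistent and contains neither $b_i$ nor $\bar b_i$. By (B1), (B2) and (B1) again,
$$\Delta_{\bar b_i}f(X_i)\ge\Delta_{\bar b_i}f(U_i)\ge-\rho(b_i)\Delta_{b_i}f(U_i)\ge-\rho(b_i)\Delta_{b_i}f(Z_{i-1}).$$
The leftmost terms sum to $f(X)-f(X\cap Z)$. The rightmost terms sum to the integral in (4), since
$$f(Z\setminus D_s)-f(Z)=-\sum_{i:\,\rho(b_i)>s}\Delta_{b_i}f(Z_{i-1}).\qquad\square$$

If we bound all terms of (4) through (2) with one and the same base, we recover the greedy inequality of [10]:
$$f(X)\ge f(\emptyset)+\sum_{a\in Z}g(a)\lambda_a(X)\qquad(g\in\mathrm B_Z).\tag{5}$$
Our algorithm depends on the freedom to use different bases for different terms.

The next lemma is known for $\beta=1$ [2] and for uniform skews [16]. We include a proof for the general case.

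**Lemma 2** *A function is $\alpha$-bisubmodular if and only if it satisfies* (B1) *and* (B2).

*Proof* Inside an orthant, (1) is the submodular inequality. For $\rho(a)\le1$, inequality (1) applied to $X+a$ and $X+\bar a$ is (B2).

Conversely, the sets $X\cap Y$ and $X\sqcup_tY$ $(0\le t<1)$ form a chain. Choose an orthant $Z$ containing them and a base $g\in\mathrm B_Z$ that is tight on the chain. The right-hand side of (5) is a minorant of $f$, agrees with $f$ on the chain, and satisfies (1) with equality. Hence $f$ satisfies (1). $\square$

### 2.2 Parameter $\kappa$

Let $R(a)$ be the set of vertices reachable from $a$ in $H$, including $a$. Call $a$ *usable* if $R(a)$ is consistent, or equivalently if some feasible set contains $a$. For an arc $(a,b)$ such that $a$ and $\bar b$ are usable, define
$$I(a,b)=[\ell(a,b),\rho(b)),\qquad\ell(a,b)=\begin{cases}\rho(a)&\text{if }\bar a\in R(\bar b),\\0&\text{otherwise.}\end{cases}$$
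The interval is empty if $\ell(a,b)\ge\rho(b)$. For all other arcs put $I(a,b)=\emptyset$.

**Definition 1** Let $M=\bigcup_{(a,b)\in C}I(a,b)$ and let $w(r)$ be the length of $[0,r]\setminus M$. Put
$$\kappa=\kappa(H,\alpha)=\max_{r\ge0}\frac{1+r}{1+w(r)}.\tag{6}$$

The quotient in (6) is strictly increasing on each interval of $M$ and nonincreasing on each interval of the complement. Thus $\kappa=1$ if $M=\emptyset$. Otherwise $\kappa>1$, and the maximum is attained at the right end of a component of $M$. In particular, $\kappa$ is computable in strongly polynomial time. It does not change when $(H,\alpha)$ is replaced by a disjoint union of copies.

**Lemma 3** *We have $\kappa\le1+\beta$, and $\kappa\le\beta$ if $H$ is skew-symmetric. Moreover, $\kappa=1$ if and only if $\mathcal R(H)$ is closed under $\sqcup_t$ for all $t\in[0,1)$.*

*Proof* The first bound follows from $M\subseteq[0,\beta)$. If $H$ is skew-symmetric, then $M\subseteq[1/\beta,\beta)$, and so $\kappa\le(1+\beta)/(1+1/\beta)=\beta$.

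Suppose $M=\emptyset$. Let $X,Y$ be feasible, $(a,b)\in C$, and $a\in X\sqcup_tY$. We may assume $a\in X$, so that $b\in X$. If $\bar b\notin Y$, then $b\in X\sqcup_tY$. If $\bar b\in Y$, then $a$ and $\bar b$ are usable, and $I(a,b)=\emptyset$ gives $\bar a\in R(\bar b)\subseteq Y$ and $\rho(b)\le\rho(a)$. Now $a\in X\sqcup_tY$ forces $\rho(a)\le t$, and again $b\in X\sqcup_tY$.

Conversely, let $I(a,b)\ne\emptyset$, and put $X=R(a)$ and $Y=R(\bar b)$. If $\bar a\notin Y$, then $X\sqcup_0Y$ contains $a$ but not $b$. Otherwise $\rho(a)<\rho(b)$. If $\rho(a)<1$, then $X\sqcup_{\rho(a)}Y$ contains $a$ but not $b$. If $\rho(a)\ge1$, then $X\sqcup_{\rho(\bar b)}Y$ contains $\bar b$ but not $\bar a\in R(\bar b)$. In each case we obtain an infeasible set. $\square$

*Remark* Every signed ring family $\mathcal F$ containing $\emptyset$ equals $\mathcal R(H)$ for a skew-symmetric $H$ (cf. [1]). Take as arcs all $(a,b)$ such that every member satisfies $a\Rightarrow b$ and $\bar b\Rightarrow\bar a$. If $a$ lies in no member, then $(a,\bar a)$ is an arc. Otherwise let $F_a$ be the least member containing $a$. Then $(a,b)$ is an arc for each $b\in F_a$, because a member $X$ with $\bar b\in X$ and $\bar a\notin X$ would give a member $F_a\sqcup_0X$ containing $a$ but not $b$. Hence each feasible set is a consistent union of sets $F_a$ and belongs to $\mathcal F$. We assume throughout that signed ring families are given in this form, after contracting their least member.

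## 3 Exponential lower bound

In this section we fix $H$, $\alpha$ and a factor $\gamma$ with $1\le\gamma<\kappa$, and put
$$\varepsilon=\frac16\Bigl(\frac1\gamma-\frac1\kappa\Bigr).$$
An algorithm knows the digraph and the skew, and may evaluate the function at any signed set, feasible or not.

### 3.1 Construction

Let $r$ be the right end of a component of $M$ at which (6) is attained. Choose a minimal collection of arcs $(a_j,b_j)$, $j=1,\dots,k$, whose intervals $I(a_j,b_j)=[\ell_j,r_j)$ have union $M\cap[0,r)$. By minimality we can number them so that $\ell_1<\dots<\ell_k$ and $r_1<\dots<r_k=r$. The $r_j$ are distinct values of $\rho$, so $k\le2n$. Adding up the gaps between the intervals gives
$$w(r)=\ell_1+\sum_{j=1}^{k-1}[\ell_{j+1}-r_j]_+.\tag{7}$$

Let $H'$ consist of $kN$ disjoint copies of $H$, each with skew $\alpha$, indexed by $(i,j)$ with $1\le i\le N$ and $1\le j\le k$. Let $(a_{ij},b_{ij})$ be the arc $(a_j,b_j)$ in copy $(i,j)$. Put $e_i=b_{ik}$, so that $\rho(e_i)=r$. Define
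$$\phi_i(X)=1-\lambda_{a_{i1}}(X)+\sum_{j=1}^{k-1}\bigl[\lambda_{b_{ij}}(X)-\lambda_{a_{i,j+1}}(X)\bigr]_+,$$
and consider the feasible sets $P_i=\bigcup_jR(a_{ij})$ and $Q_i=\bigcup_jR(\bar b_{ij})$.

**Lemma 4** *The function $\phi_i$ is nonnegative and $\alpha$-bisubmodular, with $\phi_i(P_i)=0$ and $\phi_i(Q_i)=1+w(r)$. If $X$ is feasible and $e_i\notin X$, then $\phi_i(X)\ge1$.*

*Proof* The function $1-\lambda_{a_{i1}}$ is nonnegative and satisfies (1) with equality. Each other term has the form $[\lambda_b-\lambda_a]_+$, with $a$ and $b$ in different copies. It depends on two elements of the ground set, so (B1) reduces to $[x+y]_+\le[x]_++[y]_+$. The function $\lambda=\lambda_b-\lambda_a$ satisfies
$$\lambda(X)=\frac{\rho(e)\lambda(X+e)+\lambda(X+\bar e)}{1+\rho(e)}\qquad(e,\bar e\notin X),$$
so (B2) follows from the convexity of $[\,\cdot\,]_+$.

All the functions $\lambda_{a_{ij}}$ and $\lambda_{b_{ij}}$ equal 1 at $P_i$, whence $\phi_i(P_i)=0$. The set $Q_i$ contains $\bar b_{ij}$, and so it contains neither $b_{ij}$ nor $a_{ij}$. Hence $\lambda_{b_{ij}}(Q_i)=-r_j$ and $\lambda_{a_{ij}}(Q_i)=-\ell_j$, and (7) gives $\phi_i(Q_i)=1+w(r)$.

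Let $X$ be feasible with $e_i\notin X$. Then $a_{ik}\notin X$. Take the least $j$ with $a_{ij}\notin X$. If $j=1$, then $1-\lambda_{a_{i1}}(X)\ge1$. Otherwise $b_{i,j-1}\in X$, and the summand with index $j-1$ is at least 1. $\square$

We next charge for using the elements $e_i$, and refund almost all of the charge at a hidden set. Put
$$\mu=\frac r{1+r},\qquad\theta=(\mu+\varepsilon)N,\qquad\omega(X)=|\{i\mid e_i\in X\}|+r\,|\{i\mid\bar e_i\in X\}|.$$
For $T\subseteq\{1,\dots,N\}$ let $X_T=\bigcup_{i\notin T}P_i\cup\bigcup_{i\in T}Q_i$, which is feasible. Define
$$f_0(X)=\sum_{i=1}^N\phi_i(X)+\omega(X),\qquad f_T(X)=f_0(X)-2\bigl[\omega(X\cap X_T)-\theta\bigr]_+.$$
By Lemmas 2 and 4, $f_0$ is nonnegative and $\alpha$-bisubmodular, and
$$f_0(X)\ge N\qquad(X\in\mathcal R(H')).\tag{8}$$

### 3.2 Analysis

Call $T$ *typical* if $\bigl||T|-N/(1+r)\bigr|\le\varepsilon N/\beta$.

**Lemma 5** *The function $f_T$ is $\alpha$-bisubmodular. If $T$ is typical, then $f_T\ge0$ and $f_T(X_T)<N/\gamma$.*

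*Proof* Let $\psi(X)=\omega(X)-2[\omega(X\cap X_T)-\theta]_+$, so that $f_T=\sum_i\phi_i+\psi$. On each orthant, $\psi$ is a modular function plus a concave function of a nonnegative modular function. This gives (B1).

If $i\notin T$, then $\Delta_{e_i}\psi\ge-1$ and $\Delta_{\bar e_i}\psi=r$. If $i\in T$, then $\Delta_{e_i}\psi=1$ and $\Delta_{\bar e_i}\psi\ge-r$. All other marginal values vanish. Since $\rho(e_i)=r$, condition (B2) holds.

Now let $T$ be typical. We have
$$\omega(X_T)=2\mu N+(r-1)\Bigl(|T|-\frac N{1+r}\Bigr),$$
and $|r-1|\le\beta$. Hence $|\omega(X_T)-2\mu N|\le\varepsilon N$, and in particular $\omega(X_T)\le2\theta$. With $u=\omega(X\cap X_T)$ we get $\psi(X)\ge\min\{u,2\theta-u\}\ge0$, so $f_T\ge0$.

Finally, $\psi(X_T)\le2\theta-\omega(X_T)\le3\varepsilon N$. By Lemma 4 and $1+w(r)\le2\beta$,
$$f_T(X_T)\le(1+w(r))|T|+3\varepsilon N\le\Bigl(\frac1\kappa+5\varepsilon\Bigr)N<\frac N\gamma.\qquad\square$$

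**Theorem 1** *Let $1\le\gamma<\kappa(H,\alpha)$, and let $H'$ be the above union of $kN$ copies of $H$, where $k\le2n$ depends only on $H$ and $\alpha$. Suppose that, for every nonnegative $\alpha$-bisubmodular function, a randomized algorithm makes at most $q$ evaluations and returns a $\gamma$-approximate solution over $\mathcal R(H')$ with probability at least $1/2$. Then*
$$q\ge\tfrac12\exp\bigl(2\varepsilon^2N/\beta^2\bigr)-2,\qquad\text{where }\varepsilon=\tfrac16(1/\gamma-1/\kappa).$$

*Proof* Put each $i$ into $T$ independently with probability $1/(1+r)$, and let $\eta=\exp(-2\varepsilon^2N/\beta^2)$. Hoeffding's inequality [14] says that a sum of $N$ independent variables with values in $[0,L]$ deviates from its mean by at least $s$ in a given direction with probability at most $\exp(-2s^2/(NL^2))$. Thus $T$ is typical with probability at least $1-2\eta$.

Fix a signed set $X$. The contribution of index $i$ to $\omega(X\cap X_T)$ lies in $[0,\beta]$. Its mean is $\mu$ if $X$ contains $e_i$ or $\bar e_i$, and is zero otherwise. Therefore
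$$\Pr[f_T(X)\ne f_0(X)]=\Pr[\omega(X\cap X_T)>\theta]\le\eta.$$

Fix the random choices of the algorithm and run it on $f_0$. Its queries and its output are at most $q+1$ sets that do not depend on $T$. Except with probability $(q+1)\eta$, the functions $f_T$ and $f_0$ agree on all of them. In that event the run on $f_T$ is the same, and by (8) its output is infeasible or has $f_T$-value at least $N$. If $T$ is typical, this is a failure by Lemma 5.

Hence the probability that $T$ is typical and the algorithm succeeds on $f_T$ is at most $(q+1)\eta$. By assumption it is at least $(1-2\eta)/2$, and the bound follows. $\square$

If $\alpha$ and $\gamma$ are rational, a fixed multiple of $f_T$ takes integer values of size $\mathrm O(N)$. So the theorem also rules out weakly polynomial and pseudo-polynomial algorithms.

## 4 Strongly polynomial approximation algorithm

In this section we show that Theorem 1 is tight for every $H$ and $\alpha$. The function $f$ is $\alpha$-bisubmodular and need not be nonnegative. Let $f_{\min}$ be its minimum over $3^V$, and let $\mathrm{OPT}$ be its minimum over $\mathcal R(H)$. Call a feasible set $Y$ *good* if
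$$f(Y)-f_{\min}\le\kappa\,(\mathrm{OPT}-f_{\min}).\tag{9}$$
When $f\ge0$, a good set is a $\kappa$-approximate solution.

### 4.1 Algorithm description

Let $K(H)$ be the polytope of all $p\in\mathbb R^E_{\ge0}$ such that
$$p(a)+p(\bar a)\le1\ \ (a\in E),\qquad p(a)\le p(b)\ \ ((a,b)\in C),\qquad p(a)\le0\ \ (a\text{ not usable}).$$
It contains $\mathbf 1_X$ for every feasible $X$.

Let $Z$ be an orthant and $x\in\mathbb R^E$. Define $x^s\in\mathbb R^Z$ by $x^s(a)=x(\bar a)$ if $\rho(a)>s$, and $x^s(a)=0$ otherwise. Put
$$\Gamma_Z(x)=f(\emptyset)+\hat f_Z(x|_Z)+\int_0^\beta\hat f_Z(-x^s)\,ds.$$
The integrand changes only at values of $\rho$. So $\Gamma_Z$ is convex, and a subgradient is obtained from at most $n+1$ runs of the greedy algorithm. By (2), Lemma 1 says that
$$\Gamma_Z(\mathbf 1_X)\le f(X)\qquad(X\in3^V).\tag{10}$$

To round a point $p\in K(H)$, put $\tau=1-1/\kappa$ and
$$y(a)=p(a)-w(\rho(a))\,p(\bar a),\qquad Y_t=\{a\in E\mid y(a)>t\}\quad(\tau\le t<1).$$
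Also choose an orthant $Z=Z(p)$ with $\alpha(a)p(a)\ge\alpha(\bar a)p(\bar a)$ for all $a\in Z$. The following two lemmas are proved in Sect. 4.2.

**Lemma 6** *For each $t\in[\tau,1)$, the set $Y_t$ is feasible and contained in $Z$.*

**Lemma 7** *We have $\Gamma_Z(p)\ge\int_\tau^1f(Y_t)\,dt+\tau f_{\min}$.*

We also use two published results.

- **(E)** [12, Theorem 6.4.9] A point of a nonempty rational polytope given by a strong separation oracle can be found in oracle-polynomial time in the dimension and a given bound on the facet complexity. As usual, the length of each oracle answer is assumed to be bounded by a fixed polynomial in the length of the query.
- **(FT)** [6] Given $\xi\in\mathbb Q^d$ and a positive integer $L$, one can find $\tilde\xi\in\mathbb Z^d$ with $\|\tilde\xi\|_\infty\le2^{4d^3}L^{d(d+2)}$ such that $\langle\tilde\xi,z\rangle$ and $\langle\xi,z\rangle$ have the same sign for all $z\in\mathbb Z^d$ with $\|z\|_1<L$. The number of arithmetic operations is polynomial in $d$ and $\log L$, and all numbers have length polynomial in the input length.

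**Algorithm 1** Round_or_Cut$(p)$, for $p\in\mathbb Q^E$

1. If $p\notin K(H)$, return the outer normal of a violated defining inequality.
2. Record the at most $n+1$ distinct sets $Y_t$, $t\in[\tau,1)$.
3. Compute a subgradient $\xi$ of $\Gamma_{Z(p)}$ at $p$.
4. Let $D$ be the product of the denominators of the entries of $p$. Return the vector $\tilde\xi$ given by (FT) with $L=2nD+1$.

**Theorem 2** *Given a digraph $H$, a rational skew $\alpha$, and an evaluation oracle for a rational-valued $\alpha$-bisubmodular function $f$, a feasible set satisfying* (9) *can be found in strongly polynomial time. In particular, the number of evaluations and arithmetic operations is bounded by a polynomial in $n$ alone.*

*Proof* Fix an optimal feasible set $X^*$. We claim that a call of Algorithm 1 that records no good set returns a vector strictly separating $p$ from $\mathbf 1_{X^*}$. This is clear in Step 1. Otherwise every $Y_t$ violates (9). Since $1-\tau=1/\kappa$, Lemma 7 and (10) give
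$$\Gamma_Z(p)>\mathrm{OPT}\ge\Gamma_Z(\mathbf 1_{X^*}).$$
Hence $\langle\xi,p-\mathbf 1_{X^*}\rangle>0$. The vector $D(p-\mathbf 1_{X^*})$ is integral and has $\ell_1$-norm at most $2nD$, so the same inequality holds for $\tilde\xi$. This proves the claim.

The length of an answer is bounded by a fixed polynomial in the length of $p$, independently of $f$ and $\alpha$. Thus the answers of calls that record no good set extend to a strong separation oracle for the one-point polytope $\{\mathbf 1_{X^*}\}$. With that oracle, algorithm (E) returns $\mathbf 1_{X^*}$ within $\pi(n)$ steps, for a fixed polynomial $\pi$.

Run (E) for at most $\pi(n)$ steps, using Algorithm 1 as its oracle and stopping if the zero vector is returned. If (E) outputs the characteristic vector of a feasible set, record that set too. Either some call records a good set, or the run is a valid run for $\{\mathbf 1_{X^*}\}$ and $X^*$ is recorded. In both cases the recorded set of least value is good.

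Every query has length polynomial in $n$. Each call therefore uses $\mathrm O(n^2)$ evaluations and polynomially many arithmetic operations, on numbers whose length is polynomial in that of the data. $\square$

**Corollary 1** *Fix a uniform skew with rational $\beta\ge1$. For nonnegative $\alpha$-bisubmodular functions, the least constant factor attainable with $2^{\mathrm o(n)}$ evaluations is $\beta$ over signed ring families and $1+\beta$ over arbitrary families $\mathcal R(H)$. Both factors are attained in strongly polynomial time for rational-valued functions.*

*Proof* The upper bounds follow from Lemma 3 and Theorem 2. For the lower bounds, apply Theorem 1 with $V=\{u,v\}$. The arcs $u^+\leftrightarrow v^-$ and $u^-\leftrightarrow v^+$ define the signed ring family $\{\emptyset,\{u^+,v^-\},\{u^-,v^+\}\}$. Here $M=[1/\beta,\beta)$ and $\kappa=\beta$. The single arc $u^+\to v^-$ gives $M=[0,\beta)$ and $\kappa=1+\beta$. $\square$

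For $\beta=1$ every nonempty interval $I(a,b)$ equals $[0,1)$. So the threshold for bisubmodular functions jumps from 1 to 2 as soon as $\mathcal R(H)$ is not a signed ring family.

### 4.2 Proofs of Lemmas 6 and 7

For $a\in E$ write $w_a=w(\rho(a))$ and put $d(a)=(\rho(a)-w_a)\,p(\bar a)\ge0$. Then $y(a)-d(a)=p(a)-\rho(a)p(\bar a)$. By the choice of $Z$,
$$a\in Z\ \Longrightarrow\ d(a)\le y(a),\qquad d(a)<y(a)\ \Longrightarrow\ a\in Z.\tag{11}$$
Definition 1 gives $\rho(a)-w_a\le(\kappa-1)(1+w_a)$. The inequality $p(a)+p(\bar a)\le1$ gives $(1+w_a)p(\bar a)\le1-y(a)$. Hence $d(a)\le(\kappa-1)(1-y(a))$, and so
$$y(a)>\tau\ \Longrightarrow\ d(a)\le\frac{\kappa-1}{\kappa}=\tau.\tag{12}$$

*Proof of Lemma 6* By (12) and (11) we have $Y_t\subseteq Z$, so $Y_t$ is consistent. Let $(a,b)\in C$ and $a\in Y_t$. Then $p(a)>0$, so $a$ is usable. We show that $y(b)\ge y(a)$. Since $p(b)\ge p(a)$, it suffices to prove $w_bp(\bar b)\le w_ap(\bar a)$. There are three cases.

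- If $\bar b$ is not usable, then $p(\bar b)=0$.
- If $\bar b$ is usable and $\bar a\notin R(\bar b)$, then $[0,\rho(b))\subseteq M$, so $w_b=0$.
- If $\bar b$ is usable and $\bar a\in R(\bar b)$, then $p(\bar b)\le p(\bar a)$. Also $w_b\le w_a$, because either $\rho(b)\le\rho(a)$ or $[\rho(a),\rho(b))\subseteq M$. $\square$

*Proof of Lemma 7* Regard $y$ and $d$ as vectors in $\mathbb R^Z$. By definition,
$$y=p|_Z-\int_{[0,\beta]\setminus M}p^s\,ds,\qquad d=\int_Mp^s\,ds.$$
Split the integral defining $\Gamma_Z(p)$ in the same way. Subadditivity and positive homogeneity give
$$\Gamma_Z(p)\ge f(\emptyset)+\hat f_Z(y)+\hat f_Z(-d).\tag{13}$$

By (11), $0\le d\le y\le1$ on $Z$. Put $y'(a)=\min\{y(a),\tau\}$. From (3) and $Y_t\subseteq Z$ we obtain
$$\hat f_Z(y)=\int_\tau^1\bigl(f(Y_t)-f(\emptyset)\bigr)\,dt+\hat f_Z(y').\tag{14}$$
By (11) and (12), $y'-d\in[0,\tau]^Z$. Using subadditivity and (3) once more,
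$$\hat f_Z(y')+\hat f_Z(-d)\ge\hat f_Z(y'-d)\ge\tau\bigl(f_{\min}-f(\emptyset)\bigr).\tag{15}$$
Substituting (14) and (15) into (13) proves the lemma. $\square$

## 5 Aggregation

Let $\Pi=\{B_1,\dots,B_m\}$ be a partition of an orthant, and let $\bar B_i=\{\bar a\mid a\in B_i\}$. The *aggregation* of $f$ is the function on signed subsets of $\{1,\dots,m\}$ given by
$$f_\Pi(S)=f\Bigl(\bigcup_{i^+\in S}B_i\cup\bigcup_{i^-\in S}\bar B_i\Bigr).$$
Minimizing $f_\Pi$ means minimizing $f$ over $\mathcal R(H)$, where $H$ consists of complete digraphs on the sets $B_i$ and $\bar B_i$. The first lower bound in Corollary 1 is of this form, with blocks of size two.

Call a block *mixed* if $\rho$ is not constant on it. Aggregating mixed blocks preserves nothing beyond (B1), however small the differences of skew are.

**Theorem 3** *Fix $\alpha$ and $\Pi$.*

(i) *If all blocks are mixed, then the aggregations of $\alpha$-bisubmodular functions are exactly the functions satisfying* (B1).

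(ii) *If exactly $k\ge1$ blocks are mixed, then minimizing $f_\Pi$ with success probability $1/2$ needs at least $2^{k-1}-1$ evaluations of $f$ in the worst case. For rational data, $2^kn^{\mathrm O(1)}$ evaluations and arithmetic operations suffice.*

*Proof* (i) Aggregation clearly preserves (B1). Conversely, let $g$ satisfy (B1). Choose $a_i,b_i\in B_i$ with $\rho(a_i)\ne\rho(b_i)$, and put
$$\sigma(X)=\{i^+\mid a_i\in X\}\cup\{i^-\mid\bar a_i\in X\},\qquad u_i=\frac{(1+\rho(b_i))\lambda_{a_i}-(1+\rho(a_i))\lambda_{b_i}}{\rho(b_i)-\rho(a_i)}.$$
The function $u_i$ satisfies (1) with equality, and $u_i(\emptyset)=0$, $u_i(B_i)=u_i(\bar B_i)=1$. For large $L$ the function $g(\sigma(X))+L|\sigma(X)|$ is monotone, so it satisfies (B2) as well as (B1). Hence
$$f(X)=g(\sigma(X))+L|\sigma(X)|-L\sum_iu_i(X)$$
is $\alpha$-bisubmodular, and $f_\Pi=g$.

(ii) Apply this construction to the $k$ mixed blocks with $L=1$, taking $g=-1$ at one uniformly random orthant and $g=0$ elsewhere. An algorithm can succeed only if, in its run for $g\equiv0$, a query or the output is mapped by $\sigma$ to the hidden orthant. With $q$ evaluations this has probability at most $(q+1)/2^k$.

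For the upper bound, choose one of $B_i$ and $\bar B_i$ for each mixed block, and forbid it by adding the arcs $(a,\bar a)$ for its elements $a$. Every feasible set survives at least one of the $2^k$ choices. After each choice all intervals $I(a,b)$ are empty, so Theorem 2 gives an exact minimizer. $\square$

## 6 Explicit sums

The functions $f_T$ of Sect. 3 contain a term that depends on $N$ elements. We finally show that without such terms the achievable factor is bounded independently of the skew.

**Theorem 4** *Let $f=\sum_jf_j$, where each $f_j$ is a nonnegative rational $\alpha$-bisubmodular function of the elements in a set $V_j\subseteq V$, given by its table of values. For every $H$ and $\alpha$, a $128$-approximate solution over $\mathcal R(H)$ can be found in polynomial time.*

The theorem rests on the following lemma. Its proof uses repeated error reduction in the spirit of Valiant [22].

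**Lemma 8** *Let $f\ge0$ be $\alpha$-bisubmodular, let $X$ be a random signed set, and put $U_t=\{a\in E\mid\Pr[a\in X]>t\}$. Then $\int_{15/16}^1f(U_t)\,dt\le8\,\mathbb Ef(X)$.*

*Proof of Theorem 4* We use the basic linear programming relaxation (cf. [21]). Its variables are a point $p\in K(H)$ and, for each $j$, a distribution on $3^{V_j}$ whose marginals agree with $p$. It minimizes the sum of the expectations of the $f_j$, and its value is at most $\mathrm{OPT}$.

For an optimal $p$ and $15/16\le t<1$, the set $\{a\mid p(a)>t\}$ is feasible. By Lemma 8 applied to each term, the average value of these sets is at most $16\cdot8\cdot\mathrm{OPT}$. Return the best one. $\square$

*Proof of Lemma 8* Let $D=U_{15/16}$. We first find a signed set $W\supseteq D$ with $f(W)\le7\,\mathbb Ef(X)$.

Define random signed sets $X^0=X,X^1,X^2,\dots$ as follows. Take $m=2^{j+1}$ independent copies $A_1,\dots,A_m$ of $X^j$. Put $S_1=A_1$ and $S_i=S_{i-1}\sqcup_{t_i}A_i$, with the $t_i$ independent and uniform in $[0,1)$. Let $X^{j+1}=S_{i-1}\cap A_i$ for a uniformly random $i\in\{2,\dots,m\}$. Summing (1) over $i$ and using $f(S_m)\ge0$ gives $(m-1)\,\mathbb Ef(X^{j+1})\le m\,\mathbb Ef(X^j)$. Thus
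$$\mathbb Ef(X^j)\le c_j\,\mathbb Ef(X),\qquad c_j=\prod_{i=1}^j(1-2^{-i})^{-1}<3.5.\tag{16}$$

Fix $a\in D$, and put $q_j=\Pr[\bar a\in X^j]$ and $\delta_j=\Pr[a\notin X^j]$. Then $q_0\le\delta_0<1/16$. Since $S_{i-1}\subseteq A_1\cup\dots\cup A_{i-1}$,
$$q_{j+1}\le\frac1{m-1}\sum_{i=2}^m(i-1)q_j^2=2^jq_j^2.$$
So $s_j=2^{j+1}q_j$ satisfies $s_0\le1/8$ and $s_{j+1}\le s_j^2$. Hence $\sum_js_j\le1/7$ and $q_j\to0$.

With probability at least $1-s_j$, no $A_i$ contains $\bar a$. In that event $\sqcup_t$ acts on $a$ as a union, so the number of sets $S_{i-1}\cap A_i$ missing $a$ is at most the number of sets $A_i$ missing $a$. Therefore $\delta_{j+1}\le\frac m{m-1}\delta_j+s_j$. Dividing by $c_{j+1}\ge2$ and summing, we get
$$\delta_j\le c_j\Bigl(\frac1{16}+\frac1{14}\Bigr)<0.47.$$

Put $x(a)=\mathbb E\lambda_a(X^j)$ for $a\in E$. For $a\in D$ this equals $1-\delta_j-\rho(a)q_j$, so for large $j$ we have $x(a)>1/2$ on all of $D$. As $x(\bar a)=-x(a)/\rho(a)$, there is an orthant $Z\supseteq D$ on which $0\le x\le1$. Taking expectations in (5), maximizing over $g$, and using (3), we obtain
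$$\mathbb Ef(X^j)\ge\int_0^1f(\{a\in Z\mid x(a)>t\})\,dt.$$
For $t\le1/2$ these level sets contain $D$. By (16) and $f\ge0$, one of them is the required $W$.

By (1) and $f\ge0$ we have $f(X\cap W)\le f(X)+f(W)$. The convexity of $\hat f_Z$, together with (2) and (3), now gives
$$8\,\mathbb Ef(X)\ge\mathbb Ef(X\cap W)\ge\int_0^1f(W\cap U_t)\,dt\ge\int_{15/16}^1f(U_t)\,dt.\qquad\square$$
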